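# Differentially Private Spectral Sparsifiers without Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time $(\epsilon,\delta)$-differentially private mechanism that releases a $(1\pm\eta)$-spectral approximation, with no additive error, of any graph whose edges have effective resistance at most $\epsilon\eta^2/\mathrm{polylog}(n/\epsilon\eta\delta)$. This threshold is optimal up to the logarithmic factor. On an arbitrary graph, the mechanism overestimates by at most a factor $1+\eta$, retains every subgraph that meets the resistance condition, and gives up edges of total weight $\tilde O(n/\epsilon\eta^2)$. The result extends to sums of outer products of vectors from any public finite set. In particular, over a domain of polynomial size, $\tilde O(d)$ well-spread records suffice for private spectral estimation of a covariance matrix in polynomial time. Over $\mathbb R^d$, about $d^{3/2}$ are needed.

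## 1 Introduction

Suppose that the operator of a social network wants to publish a graph on which others can run spectral clustering, study random walks, or solve Laplacian systems, while every friendship stays confidential. Without the privacy requirement, the standard substitute for a graph $G$ is a *spectral approximation*, a graph $H$ whose Laplacian satisfies

$$(1-\eta)L_G\preceq L_H\preceq(1+\eta)L_G. \tag{1}$$

Spielman and Srivastava [18] obtain one by sampling edges according to their effective resistances. Their theorem says that an edge of small resistance is dispensable, which suggests that such an edge can also be hidden.

Eliáš, Kapralov, Kulkarni, and Lee [8, Section 2] examined this idea and identified the obstacle: a sample consists of true edges, so it cannot be private. They turned to additive approximation of cuts. Subsequent work brought the additive term down to $\Theta(n\log n)$ when a constant relative error is also allowed [7, 14]. This is optimal in the worst case, but it says nothing about small cuts or about the low end of the spectrum. We return to the original question.

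*Which graphs can be released privately, and in polynomial time, with the purely multiplicative guarantee (1)?*

Two graphs are neighbors if their weight vectors differ by at most 1 in $\ell_1$ norm. We treat weights as conductances. A set $F$ of edges is *$k$-redundant* if each $e\in F$ has effective resistance at most $1/k$ in the weighted graph $(V,F)$. For a set $U$ of vertex pairs, $G_U$ is the subgraph formed by the edges of $G$ that lie in $U$.

**Theorem 1.1.** *Let $\epsilon\in(0,1]$ and $\eta,\delta\in(0,\frac12]$. For some $k=O\big(\frac1{\epsilon\eta^2}\log^{16}\frac n{\epsilon\eta\delta}\big)$ there is a polynomial-time $(\epsilon,\delta)$-differentially private mechanism with the following guarantee. Given any $n$-vertex graph $G$ with nonnegative weights, it outputs a nonnegatively weighted graph $H$ and a set $U$ of vertex pairs such that, with probability at least $1-\delta$,*

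1. *$(1-\eta)L_{G_U}\preceq L_H\preceq(1+\eta)L_G$;*
2. *$U$ contains every $k$-redundant set of edges of $G$;*
3. *the edges of $G$ outside $U$ have total weight at most $kn$.*

*In particular, if all edges of $G$ have effective resistance at most $1/k$, then $H$ satisfies (1).*

The condition requires neither heavy edges nor expansion. It holds in any unweighted graph where each edge lies in $2k$ triangles. For example, place the vertices on a cycle in a secret order and join those at distance at most $3k$. This graph has a bisection of weight $O(k^2)$ and second eigenvalue $O(k^3/n^2)$, both far below the known additive error bounds. Theorem 1.1 preserves every cut, eigenvalue, and pairwise resistance of this graph within $1\pm O(\eta)$.

The mechanism makes little use of the fact that its input is a graph. For public vectors $a_1,\dots,a_N\in\mathbb R^d$ and private weights $w$, put

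$$M(w)=\sum_e w_e a_ea_e^\top .$$

Let $w_F$ be $w$ with the coordinates outside $F$ set to zero. Call $F\subseteq[N]$ *$k$-redundant* if $k\,a_ea_e^\top\preceq M(w_F)$ for all $e\in F$.

**Theorem 1.2.** *Let $\epsilon,\xi\in(0,1]$, $\eta,\delta\in(0,\frac12]$, $W\ge1$, and $\ell=\ln\frac{NW}{\epsilon\eta\delta\xi}$. For some $k=O(\ell^{16}/\epsilon\eta^2)$ there is an $(\epsilon,\delta)$-differentially private mechanism on $[0,W]^N$ that runs in time $\mathrm{poly}(N,d,1/\eta,\ell)$ and outputs $h\in\mathbb R_+^N$ and $U\subseteq[N]$ such that, with probability at least $1-\delta$,*

1. *$M(w_U)\preceq M(h)\preceq(1+\eta)M(w)+\xi M(\mathbf 1)$;*
2. *$U$ contains every $k$-redundant set;*
3. *$\sum_{e\notin U}w_e\le kd$;*
4. *$a_ea_e^\top\preceq M(h)$ for every $e\in U$.*

Nothing is assumed about the norms, sparsity, or conditioning of the vectors, and $\xi$ enters only through its logarithm.

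As an application, draw $m$ records from a distribution on $\{a_e\}$ with second moment $\Sigma$, and suppose that $a^\top\Sigma^{+}a=O(d)$ on its support. Once $m$ exceeds a large constant times $kd$, the matrix Chernoff bound [19] shows that $M(w)$ is within $1\pm\eta$ of $m\Sigma$ with high probability. The sample is then $k$-redundant, so $M(h)/m$ is a $(1\pm O(\eta))$-approximation of $\Sigma$, up to the $\xi$ term.

Our lower bounds show that the threshold in Theorem 1.1 has the right order, and that edges of large resistance are an obstruction in every graph. A mechanism *succeeds* on $G$ if its output satisfies (1) with probability at least $0.95$.

**Theorem 1.3.** *Let $\epsilon\le1$, $\delta\le\epsilon/100$, $\eta\le1/50$, and $n\ge\eta^{-2}$, and consider an $(\epsilon,\delta)$-differentially private mechanism.*

*(a) If it succeeds on every $n$-vertex graph whose edges have resistance at most $1/k$, then $k=\Omega(1/\epsilon\eta^2)$.*

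*(b) Suppose that $L_H\preceq(1+\eta)L_G$ with probability at least $0.95$ on every input. Then, in each graph on which the mechanism succeeds, every edge satisfies $\min\{w_e,1/\epsilon\}\cdot R_{\rm eff}(e)\le2\eta$.*

The graph $H$ may be dense. Applying [18] to it leaves $O(n\log n/\eta^2)$ edges, costs another factor $1\pm\eta$, and uses no privacy. We have not optimized the exponent 16.

### 1.1 Putting our results in context

*Cuts.* The mechanism of [8] has additive error $\tilde O(\sqrt{mn/\epsilon})$ on graphs of total weight $m$. With relative error allowed, the additive term was reduced to $n^{5/4+o(1)}$ by Aamand et al. [1], to $n^{13/12+o(1)}$ by Fan et al. [9], to $\tilde O(n)$ by Eliáš et al. [7], and to the optimal $O(n\log n)$ by Liu and Meng [14].

Theorem 1.1 yields cut estimates of this quality, up to logarithms. Add weight $2k/n$ to every pair, so that all resistances are at most $1/k$. Run the mechanism and subtract the added weight. Each cut $S$ is then estimated with relative error $\eta$ and additive error $2\eta k|S|=\tilde O(|S|/\epsilon\eta)$.

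*Spectra.* Private release of the Laplacian goes back to Blocki et al. [2]. Gaussian noise gives additive error $\tilde O(\sqrt n)$ in operator norm [6], and degree-sensitive bounds appear in [15, 9]. An additive bound implies (1) only when it is small compared with the second eigenvalue. The analogous observation for cuts in dense expanders is the starting point of [1].

*Covariance.* The closest multiplicative guarantees that we know come from private covariance estimation [11, 3]. Brown, Hopkins, and Smith [3] discard records of high leverage and obtain a spectral approximation from about $d^{3/2}$ samples. This corresponds to leverage about $d^{-1/2}$, or resistance about $n^{-1/2}$ in a graph. For Gaussian data this many samples are necessary [17]. Theorem 1.2 shows that inverse polylogarithmic leverage suffices over a domain of polynomial size.

*Borrowed ideas.* Running mirror descent on Gaussian samples from a log-determinant-regularized semidefinite program is due to [8]. Our Lemma 4.6 is a version of their stability argument, and refinements of that argument, including a Rényi analysis, appear in [7, 14]. Improving a preconditioner step by step comes from [13, 12] and, under privacy, from [11]. Removing or reweighting rows of high leverage is used in [5, 3]. The main new ingredient is the operator-norm estimator of Lemmas 4.3 and 4.4.

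## 2 Our techniques

We maintain a public matrix $P$ that dominates the part of $M(w)$ we are still tracking. Any index with $a_e^\top P^{-1}a_e>\rho$ is discarded, where $\rho$ is inverse polylogarithmic. This decision is public, and it treats edges and non-edges alike. After the change of variables $b_e=P^{-1/2}a_e$, we face the following problem:

*Given $\|b_e\|^2\le\rho$ and $M_*=\sum_ew_eb_eb_e^\top\preceq I$, privately estimate $M_*$ to within $O(\eta)$ in operator norm.*

Each solution gives a tighter $P$, and logarithmically many rounds suffice. Adding Gaussian noise to $M_*$ would give error $\rho\sqrt d$, which is far too large. The method of [8] can afford only polylogarithmically many steps at this sensitivity. That controls the error on average, but it can leave $d/\mathrm{polylog}$ bad directions. These cannot be attributed to a few vertices, because the change of variables has destroyed the coordinates. We remove them in three steps.

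First, we use semidefinite duality to extract more from the average guarantee. The error matrix is dominated by a small multiple of $I$ plus a light nonnegative combination of known rank-one matrices. The coefficients of this combination depend on the private input.

Second, we learn a public combination that dominates the error. This problem reproduces itself. One run of mirror descent leaves a remainder that is dominated by a much lighter combination, so restarting converges geometrically. The large eigenvectors of the resulting public matrix span a small subspace, and outside this subspace the error is small in operator norm.

Third, we recurse. What remains of $M_*$ consists of rectangular blocks, with a small subspace on one side and a possibly large one on the other. We need to shrink each side by a fraction of *its own* dimension. We achieve this by grouping the vectors according to how their length is split between the two sides. A double loop over row and column spaces then covers $M_*$ with $O(\log^2d)$ blocks.

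## 3 Preliminaries

Throughout, $\ell$ is as in Theorem 1.2. An event holds *with high probability* if it fails with probability at most $e^{-C\ell}$, where $C$ can be made any constant by adjusting the constants hidden in our parameters.

### 3.1 Matrices and norms

We write $X\bullet Y=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|$ is the Euclidean or operator norm. For subspaces $A'\subseteq A$, the orthogonal complement of $A'$ within $A$ is $A\ominus A'$. The orthogonal projection onto $A$ is $\Pi_A$.

For $X\succeq0$ we have $0\le\log\det(I+X)\le\operatorname{tr}X$. For $P\succ0$, the conditions $a^\top P^{-1}a\le\rho$ and $aa^\top\preceq\rho P$ are equivalent.

For graphs we take $a_{uv}=\mathbf 1_u-\mathbf 1_v$. Then $M(w)$ is the Laplacian, and $R_{\rm eff}(e)\le1/k$ if and only if $k\,a_ea_e^\top\preceq M(w)$. The two definitions of redundancy therefore agree.

### 3.2 Approximate differential privacy

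A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal M(w)\in O)\le e^\epsilon\,\mathbb P(\mathcal M(w')\in O)+\delta$ for all events $O$ and all inputs with $\|w-w'\|_1\le1$. Let $D_\alpha$ denote Rényi divergence of order $\alpha>1$.

**Theorem 3.1** ([16]). *Suppose that a mechanism makes a sequence of adaptive releases. Suppose also that, for all neighboring inputs and every history, the two distributions of the $i$-th release have $D_\alpha\le r_i$. Then the mechanism is $\big(\sum_ir_i+\frac{\ln(1/\delta)}{\alpha-1},\,\delta\big)$-differentially private for every $\delta\in(0,1)$.*

**Lemma 3.2.** *Let $\alpha\ge2$, and let $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ have eigenvalues $1+x_i$ with $\alpha|x_i|\le\frac12$. Then $D_\alpha(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma'))\le\alpha\sum_ix_i^2$.*

*Proof.* After simultaneous diagonalization, a Gaussian integral shows that the divergence equals

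$$\sum_i\frac{\alpha\ln(1+x_i)-\ln(1+\alpha x_i)}{2(\alpha-1)}.$$

Now use $y-y^2\le\ln(1+y)\le y$ for $|y|\le\frac12$. □

### 3.3 Convex optimization

We use two standard facts.

**Theorem 3.3** (Exponential weights [4]). *Let $g_1,\dots,g_T\in[-b,b]^m$. For a step size $\lambda$ depending only on $b,m,T$, the distributions $\pi_\tau\propto\exp(\lambda\sum_{s<\tau}g_s)$ satisfy $\sum_\tau\langle g_\tau,\pi-\pi_\tau\rangle=O(b\sqrt{T\log m})$ for every distribution $\pi$ on $[m]$.*

**Theorem 3.4** (Bernstein's inequality for martingales [20]). *A sum of $T$ martingale differences, each with conditional subexponential norm $O(1)$, is at most $O(\sqrt{Tu}+u)$ with probability at least $1-e^{-u}$.*

## 4 Algorithm

By restricting to their span, we may assume that the $a_e$ span $\mathbb R^d$, so $d\le N$. We set

$$\theta=\frac\eta4,\qquad \Lambda=\Big\lceil\log_2\frac W\xi\Big\rceil,\qquad J=\lfloor\log_2d\rfloor+1,\qquad \psi=\frac\theta{6J^2},\qquad \omega=\Big(\frac\psi{2d}\Big)^2,$$

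$$Q=4\Big\lceil\log_2\frac1\omega\Big\rceil,\qquad\gamma=\frac\psi{7QJ},\qquad K=\frac{16QJ}\gamma,\qquad T=\lceil C_1K^2\ell^3\rceil,\qquad\rho=\frac{\epsilon\eta^2}{C_2\ell^{15}}.$$

Here $C_1$ is a large constant, and $C_2$ is large in terms of $C_1$. Note that $\Lambda,J,Q=O(\ell)$, $1/\gamma=O(\ell^4/\eta)$, and $T=O(\ell^{15}/\eta^2)$.

**Algorithm 1: Private Spectral Approximation**

Start with $h^{(0)}=W\mathbf 1$ and $U_0=[N]$. For $i=0,\dots,\Lambda$:

1. Set $P_i=M(h^{(i)})$ and $U_{i+1}=\{e\in U_i:\ a_e^\top P_i^{-1}a_e\le\rho\}$.
2. If $i=\Lambda$, return $h=h^{(\Lambda)}$ and $U=U_{\Lambda+1}$.
3. Set $b_e=P_i^{-1/2}a_e$ for $e\in U_{i+1}$. Use Algorithm 4 to obtain an estimate $\hat M$ of $M_*=\sum_{e\in U_{i+1}}w_eb_eb_e^\top$.
4. Find $u\in[0,W]^{U_{i+1}}$ that minimizes $\|\sum_eu_eb_eb_e^\top-\hat M\|$ to within $\theta/3$.
5. Set $h^{(i+1)}=u+\theta h^{(i)}$.

All coordinates of $h^{(i)}$ are positive, so $P_i\succ0$ in every execution.

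Subsection 4.1 introduces the convex program through which we access the input. Subsection 4.2 builds Algorithm 4 and proves accuracy. Subsections 4.3 and 4.4 treat privacy and running time, and Subsection 4.5 derives Theorem 1.1.

### 4.1 Properties of the relaxation

Let $\mathcal C$ be a public list of unit vectors in $\mathbb R^{2d}$. For $\mu\in\mathbb R^{\mathcal C}$, write $C(\mu)=\sum_c\mu_c\,cc^\top$. Define

$$\mathcal D=\{X\succeq0:\ c^\top Xc\le1\text{ for all }c\in\mathcal C,\ \operatorname{tr}X\le4d/\gamma\}.$$

For a symmetric matrix $E$ and $t\ge0$, let

$$\Phi_t(E)=\max_{X\in\mathcal D}\ \big(E-(t+\gamma)I\big)\bullet X+\gamma\log\det(I+X). \tag{$*$}$$

The domain is compact and the objective is strictly concave, so the maximizer is unique.

**Lemma 4.1.**

1. *$\Phi_t$ is convex. If $X$ is the maximizer for $E$, then $\Phi_t(E')\ge\Phi_t(E)+(E'-E)\bullet X$ for all $E'$.*
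2. *If $E\preceq tI$, then $\Phi_t(E)\le0$.*
3. *If $\Phi_t(E)\le v\le4d$, then $E\preceq(t+2\gamma)I+C(\mu)$ for some $\mu\ge0$ with $\|\mu\|_1\le v$.*

*Proof.* The first claim holds because $\Phi_t$ is a maximum of affine functions of $E$. The second follows from $\log\det(I+X)\le\operatorname{tr}X$.

For the third, delete the nonnegative regularizer from $(*)$. The remaining semidefinite program has value at most $v$, and a small multiple of $I$ is strictly feasible for it. By strong duality there are $\mu\ge0$ and $\nu\ge0$ with

$$E-(t+\gamma)I\preceq C(\mu)+\nu I,\qquad\|\mu\|_1+4d\nu/\gamma\le v.$$

Since $v\le4d$, we have $\nu\le\gamma$. □

### 4.2 Precision analysis

An *atom* is a matrix $C(\mu)$ with $\|\mu\|_1\le1$, where $\mu$ may have either sign. The next procedure takes a private matrix $E$, a public list $\mathcal S$ of atoms, and public numbers $R$ and $t$.

**Algorithm 2: Fit$(E,\mathcal S,R,t)$**

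For $\tau=1,\dots,T$:

1. Let $\pi_\tau$ be the exponential-weights distribution on $\mathcal S$, tuned for gains bounded by $b=\Theta(\ell)$. Set $Z_\tau=R\sum_S\pi_\tau(S)S$.
2. Find the maximizer $X_\tau$ of $\Phi_t(E-Z_\tau)$, and release $z_\tau\sim\mathcal N(0,I+X_\tau)$.
3. Give each atom $S$ the gain $g_\tau(S)=S\bullet(z_\tau z_\tau^\top-I)$.

Return $Z=\frac1T\sum_\tau Z_\tau$.

The output always lies in $R\cdot\operatorname{conv}\mathcal S$.

**Lemma 4.2.** *Let $|\mathcal C|,|\mathcal S|=O(N)$ and $R\le4d$. Suppose that $E-Z^*\preceq tI$ for some $Z^*\in R\cdot\operatorname{conv}\mathcal S$. Then, with high probability, there is $\mu\ge0$ such that*

$$E-Z\preceq(t+2\gamma)I+C(\mu),\qquad\|\mu\|_1\le R/K.$$

*Proof.* The first two parts of Lemma 4.1 give

$$\Phi_t(E-Z)\le\frac1T\sum_\tau\Phi_t(E-Z_\tau)\le\frac1T\sum_\tau(Z^*-Z_\tau)\bullet X_\tau .$$

Given the past, each $c^\top z_\tau$ is a centered Gaussian of variance $1+c^\top X_\tau c\le2$. A union bound shows that, with high probability, all gains are $O(\ell)$ in absolute value. In that case Theorem 3.3 yields

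$$\sum_\tau(Z^*-Z_\tau)\bullet(z_\tau z_\tau^\top-I)\le O(R\ell^{3/2}\sqrt T).$$

The terms $(Z^*-Z_\tau)\bullet(I+X_\tau-z_\tau z_\tau^\top)$ are martingale differences. Each is a linear combination of the centered squares of the Gaussians $c^\top z_\tau$, with coefficients of total absolute value at most $2R$. Its conditional subexponential norm is therefore $O(R)$. By Theorem 3.4, these terms sum to at most $O(R\sqrt{T\ell})$ with high probability.

Adding the two bounds gives $\Phi_t(E-Z)\le O(R\ell^{3/2}/\sqrt T)\le R/K$. The third part of Lemma 4.1 finishes the proof. □

Now fix one round of Algorithm 1, with its vectors $b_e$ and its matrix $M_*$. The next procedure estimates the block $\Pi_AM_*\Pi_B$ for public subspaces $A,B\subseteq\mathbb R^d$. Put

$$x_e=\Pi_Ab_e,\qquad y_e=\Pi_Bb_e,\qquad s_e=\|x_e\|^2+\|y_e\|^2.$$

We ignore indices with $s_e=0$. For the others, define

$$p_e=\frac{\|x_e\|^2}{s_e},\qquad q_e=\frac{\|y_e\|^2}{s_e},\qquad c_e^\pm=\frac{(x_e,\pm y_e)}{\sqrt{s_e}},$$

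$$S_e=\frac{c_e^+c_e^{+\top}-c_e^-c_e^{-\top}}2=\frac1{s_e}\begin{pmatrix}0&x_ey_e^\top\\y_ex_e^\top&0\end{pmatrix}.$$

Call $e$ *negligible* if $\min\{p_e,q_e\}\le\omega$. Every other index belongs to the *class* $(p,q)$, where $p,q\in\{1,\frac12,\frac14,\dots\}$ are determined by $p_e\in(p/2,p]$ and $q_e\in(q/2,q]$. Since $\max\{p,q\}\ge\frac12$ and $\min\{p,q\}>\omega$, there are at most $Q$ nonempty classes. All of this information is public.

**Algorithm 3: Block$(A,B)$**

1. For each nonempty class $(p,q)$, with $e$ ranging over that class:
   - Set $\mathcal C=\{c_e^\pm\}$, $E=\sum_ew_es_eS_e$, and $R=2\min\{\dim A/p,\ \dim B/q\}$.
   - Set $Z_0=\mathrm{Fit}(E,\{\pm S_e\},R,0)$.
   - For $r=1,\dots,J$, set $Z_r=\mathrm{Fit}\big(E-Z_0-\dots-Z_{r-1},\ \{cc^\top:c\in\mathcal C\}\cup\{0\},\ R/K^r,\ 2r\gamma\big)$.
2. Let $\hat M$ be the upper right block of the sum of $Z_0$ over the classes.
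3. Let $Y$ be the sum of $Z_1+\dots+Z_J$ over the classes, and let $Y_A,Y_B$ be its diagonal blocks.
4. Let $A'$ and $B'$ be spanned by the eigenvectors of $Y_A$ and $Y_B$, respectively, with eigenvalue above $\gamma$. Return $(\hat M,A',B')$.

**Lemma 4.3.** *We always have $A'\subseteq A$, $B'\subseteq B$, $\dim A'\le\frac{\dim A}{2J}$, and $\dim B'\le\frac{\dim B}{2J}$. If $M_*\preceq I$, then with high probability*

$$\|\Pi_{A\ominus A'}(M_*-\hat M)\Pi_{B\ominus B'}\|\le2\psi .$$

*Proof.* We begin with the dimensions. Within a class, $Z_1+\dots+Z_J=C(\mu)$ for some $\mu\ge0$ with $\|\mu\|_1\le2R/K$. The first diagonal block of this matrix is positive semidefinite and supported on $A$. Its trace is at most $p\cdot2R/K\le4\dim A/K$. Summing over the classes gives

$$\dim A'\le\frac{\operatorname{tr}Y_A}\gamma\le\frac{4Q\dim A}{K\gamma}=\frac{\dim A}{4J}. \tag{2}$$

The same argument applies to $B'$.

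Now assume $M_*\preceq I$. Then

$$\sum_ew_es_ep_e=\operatorname{tr}(\Pi_AM_*)\le\dim A,\qquad\sum_ew_es_eq_e\le\dim B. \tag{3}$$

Fix a class. By (3), its indices satisfy $\sum_ew_es_e\le R$, and $R\le4d$ because $\max\{p,q\}\ge\frac12$. Hence Lemma 4.2 applies to the first call, with $Z^*=E$. We claim that, with high probability, for each $r=0,\dots,J$ there is $\mu^{(r)}\ge0$ with

$$E-Z_0-\dots-Z_r\preceq2(r+1)\gamma I+C(\mu^{(r)}),\qquad\|\mu^{(r)}\|_1\le R/K^{r+1}.$$

The case $r=0$ is the conclusion of the first call. The statement for $r-1$ is exactly the hypothesis of Lemma 4.2 for call $r$, with $Z^*=C(\mu^{(r-1)})$. The claim follows by induction.

Since $K^J\ge2^J>d$, we have $\|C(\mu^{(J)})\|\le4/K\le\gamma$. Summing over the classes, we obtain

$$\sum_{\text{classes}}(E-Z_0)\preceq Q(2J+3)\gamma I+Y. \tag{4}$$

Take unit vectors $x\in A\ominus A'$ and $y\in B\ominus B'$. As $Y\succeq0$,

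$$(x,y)^\top Y(x,y)\le2x^\top Y_Ax+2y^\top Y_By\le4\gamma .$$

Evaluating (4) at $(x,y)$ and dividing by 2 gives

$$x^\top\Big(\sum_{e\text{ not negligible}}w_ex_ey_e^\top-\hat M\Big)y\le Q(2J+3)\gamma+2\gamma\le7QJ\gamma=\psi .$$

By (3), the negligible indices contribute at most $\sum_ew_es_e\sqrt\omega\le2d\sqrt\omega=\psi$ to $x^\top M_*y$. Thus $x^\top(M_*-\hat M)y\le2\psi$ for all such $x$ and $y$. □

**Algorithm 4: Operator-Norm Estimate**

1. Set $B_0=\mathbb R^d$. For $j=0,\dots,J-1$:
   - Set $A_{0,j}=\mathbb R^d$.
   - For $i=0,\dots,J-1$, set $(\hat M_{ij},A_{i+1,j},B'_{ij})=\mathrm{Block}(A_{i,j},B_j)$.
   - Set $B_{j+1}=\sum_iB'_{ij}$.
2. Return $\hat M=\sum_{i,j}\Pi_{A_{i,j}\ominus A_{i+1,j}}\,\hat M_{ij}\,\Pi_{B_j\ominus B_{j+1}}$.

**Lemma 4.4.** *If $M_*\preceq I$, then $\|\hat M-M_*\|\le\theta/3$ with high probability.*

*Proof.* By Lemma 4.3, both families of subspaces are nested, with $\dim A_{i+1,j}\le\frac12\dim A_{i,j}$ and $\dim B_{j+1}\le\frac12\dim B_j$. Since $2^J>d$, we get $A_{J,j}=B_J=\{0\}$. Hence $\sum_j\Pi_{B_j\ominus B_{j+1}}=I$, and $\sum_i\Pi_{A_{i,j}\ominus A_{i+1,j}}=I$ for each $j$. It follows that

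$$M_*-\hat M=\sum_{i,j}\Pi_{A_{i,j}\ominus A_{i+1,j}}(M_*-\hat M_{ij})\Pi_{B_j\ominus B_{j+1}}.$$

We have $B_j\ominus B_{j+1}\subseteq B_j\ominus B'_{ij}$, so Lemma 4.3 bounds the norm of each of the $J^2$ terms by $2\psi$. Finally, $2\psi J^2=\theta/3$. □

**Lemma 4.5.** *With high probability, the output of Algorithm 1 satisfies conclusions 1–4 of Theorem 1.2 with $k=(\Lambda+1)/\rho$.*

*Proof.* We show by induction that $M(w_{U_i})\preceq P_i$. This holds for $i=0$ because $w\le W\mathbf 1$. If it holds for $i$, then $M_*\preceq I$ in that round, so Lemma 4.4 applies. The vector $w_{U_{i+1}}$ is feasible in step 4, and therefore $\|\sum_eu_eb_eb_e^\top-M_*\|\le\theta$. Undoing the change of variables and using $P_{i+1}=M(u)+\theta P_i$, we get

$$M(w_{U_{i+1}})\preceq P_{i+1}\preceq M(w)+2\theta P_i .$$

The left inequality completes the induction. Iterating the right one gives

$$P_\Lambda\preceq\frac{M(w)}{1-2\theta}+(2\theta)^\Lambda W M(\mathbf 1)\preceq(1+\eta)M(w)+\xi M(\mathbf 1).$$

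This proves conclusion 1.

Let $F$ be $k$-redundant, and suppose that $F\subseteq U_i$. For $e\in F$ we have $k\,a_ea_e^\top\preceq M(w_F)\preceq P_i$. As $k\ge1/\rho$, this gives $F\subseteq U_{i+1}$, and conclusion 2 follows.

The weight discarded in round $i$ is at most

$$\rho^{-1}\sum_{e\in U_i}w_e\,a_e^\top P_i^{-1}a_e=\rho^{-1}\operatorname{tr}\big(P_i^{-1}M(w_{U_i})\big)\le d/\rho .$$

Summing over the rounds proves conclusion 3. Conclusion 4 follows from the definition of $U_{\Lambda+1}$, since $\rho\le1$. □

### 4.3 Privacy analysis

**Lemma 4.6.** *Let $\alpha\ge2$, and let $E'-E=C(\mu)$ with $\|\mu\|_1\le\sigma\le\gamma/(8\alpha)$. If $X$ and $X'$ are the maximizers of $\Phi_t(E)$ and $\Phi_t(E')$, then*

$$D_\alpha\big(\mathcal N(0,I+X)\,\|\,\mathcal N(0,I+X')\big)\le16\alpha\sigma^2/\gamma^2 .$$

*Proof.* Write $\Sigma=I+X$ and $\Sigma'=I+X'$. Let $1+x_i$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, and put $\bar x=\max_i|x_i|$. The first-order optimality conditions are

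$$\big(E-(t+\gamma)I+\gamma\Sigma^{-1}\big)\bullet(X'-X)\le0,$$
$$\big(E'-(t+\gamma)I+\gamma\Sigma'^{-1}\big)\bullet(X-X')\le0.$$

Adding them gives

$$\gamma\sum_i\frac{x_i^2}{1+x_i}=\gamma(\Sigma^{-1}-\Sigma'^{-1})\bullet(\Sigma'-\Sigma)\le C(\mu)\bullet(\Sigma'-\Sigma).$$

For $c\in\mathcal C$ we have $|c^\top(\Sigma'-\Sigma)c|\le\bar x\,c^\top\Sigma c\le2\bar x$. With $\kappa=2\sigma/\gamma\le1/(4\alpha)$, it follows that

$$\bar x^2\le\sum_ix_i^2\le\kappa\bar x(1+\bar x).$$

Hence $\bar x\le2\kappa\le1/(2\alpha)$ and $\sum_ix_i^2\le4\kappa^2$. Now apply Lemma 3.2. □

**Lemma 4.7.** *Algorithm 1 is $(\epsilon,\delta/2)$-differentially private.*

*Proof.* Consider the sequence of all Gaussian vectors released by Fit. The matrices $P_i$, the sets $U_i$, the subspaces, the classes, the iterates of Fit, and the output are all determined by this sequence and the public data. It is enough to show that the sequence is private.

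Fix neighbors $w,w'$ and any history. The two matrices passed to $(*)$ for the next release differ by $\sum_e(w'_e-w_e)s_eS_e$, where $e$ ranges over the current class. Step 1 of Algorithm 1 ensures that $s_e\le2\|b_e\|^2\le2\rho$ for every history, whether or not the earlier estimates were accurate. So the difference is $C(\mu)$ with $\|\mu\|_1\le2\rho$.

Take $\alpha=1+2\ln(2/\delta)/\epsilon=O(\ell/\epsilon)$. For large $C_2$ we have $2\rho\le\gamma/(8\alpha)$, and Lemma 4.6 bounds the divergence of each release by $O(\alpha\rho^2\ell^8/\eta^2)$. There are at most $\Lambda J^2Q(J+1)T=O(\ell^{20}/\eta^2)$ releases. Their divergences sum to

$$O\Big(\frac{\rho^2\ell^{29}}{\epsilon\eta^4}\Big)\le\frac\epsilon2 .$$

Theorem 3.1, applied with $\delta/2$, completes the proof. □

### 4.4 Implementation remarks

As in [7], we count operations on real numbers and allow exact sampling of Gaussian and Laplace variables. The matrix $P_i^{-1/2}$ can be replaced by the inverse of a Cholesky factor. Step 4 of Algorithm 1 is a convex program over a box, and its tolerance is already accounted for.

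Exact eigenvectors are not needed in Algorithm 3. Using approximate top eigenvectors, keep adding to $A'$ a unit vector $x\in A\ominus A'$ with $x^\top Y_Ax\ge\gamma/2$, until the quadratic form of $Y_A$ on $A\ominus A'$ has norm at most $\gamma$. This takes at most $2\operatorname{tr}Y_A/\gamma$ steps, and (2) leaves room for the factor 2. The same applies to $B'$.

The only optimization involving private data is $(*)$. Its domain contains a ball of inverse polynomial radius and lies in a ball of polynomial radius. Its objective is strongly concave in Frobenius norm, with modulus $\gamma/(1+4d/\gamma)^2$. The ellipsoid method [10] therefore finds a point of $\mathcal D$ within Frobenius distance $\zeta$ of the maximizer in time $\mathrm{poly}(N,1/\eta,\ell,\log\frac1\zeta)$.

Both the exact and the approximate covariance dominate $I$. By Lemma 3.2 and Pinsker's inequality, the two Gaussians are then at total variation distance $O(\zeta)$. We choose $\zeta=e^{-O(\ell)}$ so that, on every input, the whole execution is within total variation distance $\delta/10$ of one with exact maximizers.

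*Proof of Theorem 1.2.* By Lemma 4.7, the implemented mechanism is private with parameters $\epsilon$ and $\delta/2+(1+e^\epsilon)\delta/10\le\delta$. By Lemma 4.5, it fails with probability at most $\delta/2+\delta/10$. We have $k=(\Lambda+1)/\rho=O(\ell^{16}/\epsilon\eta^2)$, and the running time is polynomial by the remarks above. □

### 4.5 From vectors to graphs

For graphs we can remove both the term $\xi M(\mathbf 1)$ and the bound on the weights. Here $M(\mathbf 1)$ is the Laplacian of the complete graph.

**Lemma 4.8.** *Let $f,f'$ be nonnegative edge weights with $M(f)\preceq M(f')+\xi M(\mathbf 1)$. If $x\in\mathbb R^n$ satisfies $|x_u-x_v|\le g$ whenever $f_{uv}>0$, then*

$$x^\top M(f)x\le x^\top M(f')x+\xi n^4g^2 .$$

*Proof.* Sort the coordinates of $x$, and shrink to $g$ every gap between consecutive values that exceeds $g$. No edge of $f$ spans such a gap, so the quadratic form of $M(f)$ is unchanged. That of $M(f')$ does not increase. Any two coordinates now differ by at most $ng$, so the form of $M(\mathbf 1)$ is at most $n^4g^2$. □

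*Proof of Theorem 1.1.* Let $\beta=\eta/(8n^4)$ and $W=(n/\epsilon\eta\delta)^{C}$ for a large constant $C$. Apply Theorem 1.2 to $\bar w=\min\{w,W\}$ with parameters $\epsilon/2$, $\delta/2$, $\eta/4$, and $\xi=\beta^2$. Let $h,U$ be the output and $k_1$ the resulting threshold. Obtain $h'$ from $h$ by deleting all weights below $\beta$.

As in [7, 14], we release the excess weights separately:

$$o_e=\max\{0,\ w_e-\bar w_e+\mathrm{Lap}(2/\epsilon)-t_0\},\qquad t_0=\tfrac2\epsilon\ln\tfrac{n^2}\delta .$$

We output $U$ and the graph $H$ with weights $h'+o$. Both $w\mapsto\bar w$ and $w\mapsto w-\bar w$ are 1-Lipschitz in $\ell_1$, so the mechanism is $(\epsilon,\delta)$-private by basic composition.

For large $C$ we have $W\ge n^2k_1$ and $W\ge8t_0/\eta$. With probability at least $1-\delta$, Theorem 1.2 succeeds and all Laplace variables are at most $t_0$ in absolute value. Assume this from now on. Then, coordinatewise,

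$$w-\bar w-\tfrac\eta4\bar w\le o\le w-\bar w. \tag{5}$$

For the upper bound, note that $M(h')\preceq(1+\frac\eta4)M(\bar w)+\beta^2M(\mathbf 1)$. Every edge of $h'$ has weight at least $\beta$, so Lemma 4.8 applies with $g^2=x^\top M(h')x/\beta$. It gives $(1-\frac\eta8)M(h')\preceq(1+\frac\eta4)M(\bar w)$. Together with (5), this yields $L_H\preceq(1+\eta)L_G$.

For the lower bound, we use $M(h)\preceq M(h')+\beta M(\mathbf 1)$. For a pair $uv\in U$, apply conclusion 4 of Theorem 1.2 and Lemma 4.8 to the single unit edge $uv$, with $g=|x_u-x_v|$. This gives $(x_u-x_v)^2\le2x^\top M(h')x$. We may therefore apply the lemma to $f=\bar w_U$ with $g^2=2x^\top M(h')x$, and we get $M(\bar w_U)\preceq(1+\frac\eta4)M(h')$. Together with (5), this yields $L_H\succeq(1-\eta)L_{G_U}$.

Finally, set $k=2k_1$. Let $F$ be $k$-redundant under $w$, and let $e\in F$. The unit electrical flow in $(V,F)$ between the ends of $e$ has energy at most $1/k$ and carries at most one unit on each edge. Capping the weights at $W$ raises its energy by at most $n^2/(2W)\le1/k$. By Thomson's principle, $F$ is $k_1$-redundant under $\bar w$, so $F\subseteq U$.

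Any edge of weight at least $W$ is $k_1$-redundant by itself under $\bar w$, and so lies in $U$. Hence $w$ and $\bar w$ agree outside $U$, where their total is at most $k_1n$. □

## 5 Lower bounds

Part (a) of Theorem 1.3 uses a reconstruction argument, as does the lower bound of [8]. The spectral guarantee makes the argument short. If $\|w-w'\|_1\le1/\epsilon$, then applying the definition of privacy $\lceil1/\epsilon\rceil\le2/\epsilon$ times gives

$$\mathbb P(\mathcal M(w)\in O)\le e^2\,\mathbb P(\mathcal M(w')\in O)+0.15. \tag{6}$$

*Proof of Theorem 1.3.* (a) Let $r=\lfloor1/(1000\eta^2)\rfloor\ge2$. Take a clique on $r$ vertices, and leave the other vertices isolated. Give each clique edge weight $1/\epsilon$ or $2/\epsilon$, independently and uniformly. In every such graph, all edges have resistance at most $2\epsilon/r$. Suppose that the mechanism succeeds on all of these graphs.

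Guess each weight by rounding the corresponding weight of $H$ to the nearer of the two values. Fix all weights but one, and let $p,p'$ be the probabilities of a wrong guess under the two values of the remaining weight. By (6), we have $1-p'\le e^2p+0.15$ and $1-p\le e^2p'+0.15$. Thus $(p+p')/2>0.1$, and the expected fraction of wrong guesses exceeds $0.1$.

On the other hand, (1) implies $\|L_H-L_G\|\le2\eta r/\epsilon$. The $r\times r$ submatrix of $L_H-L_G$ on the clique then has squared Frobenius norm at most $4\eta^2r^3/\epsilon^2$. Each wrong guess contributes at least $1/(2\epsilon^2)$ to this quantity, so there are at most $8\eta^2r^3\le0.032\binom r2$ wrong guesses. The expected fraction is therefore at most $0.032+0.05<0.1$, a contradiction. We conclude that $k>r/(2\epsilon)=\Omega(1/\epsilon\eta^2)$.

(b) Suppose that the mechanism succeeds on $G$. Obtain $G'$ by lowering $w_e$ by $t=\min\{w_e,1/\epsilon\}$. On input $G'$, the event $L_H\not\preceq(1+\eta)L_{G'}$ has probability at most $0.05$. By (6), it has probability less than $0.53$ on input $G$. Hence some $H$ satisfies

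$$(1-\eta)L_G\preceq L_H\preceq(1+\eta)(L_G-t\,a_ea_e^\top).$$

This implies $t\,a_ea_e^\top\preceq2\eta L_G$, that is, $t\,R_{\rm eff}(e)\le2\eta$. □

## 6 Open problems

An edge can have small resistance in $G$ and yet lie in no redundant set. This happens, for instance, when its ends are joined by many paths through vertices of degree two. Can a private mechanism also retain such edges, up to error $\eta L_G$, while keeping $L_H\preceq(1+\eta)L_G$?

The threshold $k$ contains a large power of the logarithm, which comes mostly from the nested loops. Liu and Meng [14] show that a single logarithm is the correct answer for additive cut release. We do not know whether resistance $\epsilon\eta^2/O(\log(n/\delta))$ already suffices for (1).
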